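# THE PROJECTED BFGS METHOD CAN FAIL FOR A STRONGLY CONVEX FUNCTION ON A BOX

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ :** Le théorème de convergence globale de Powell ne s'étend pas à la méthode BFGS projetée sur un pavé. Nous construisons des critères fortement convexes de classe $C^\infty$ pour lesquels aucun point d'accumulation n'est stationnaire, bien que chaque pas vérifie les conditions de Wolfe faibles.

**ABSTRACT :** Powell's global convergence theorem does not extend to the projected BFGS method on a box. We construct a strongly convex $C^\infty$ function of five variables, with its minimum at the centre of the box, and an initial point and matrix from which the iterates approach a cycle of ten non-stationary points. The steps are obtained by ordinary backtracking and satisfy the weak Wolfe conditions along the projected path. No update needs damping. With eleven variables the initial matrix can be the identity. Both examples use lower and upper bounds.

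## I - INTRODUCTION

Consider the problem

$$(1.1)\qquad \text{Min } f(x),\quad x\in K,$$

where $K\subset\mathbb R^n$ is a product of compact intervals and $f$ is smooth and strongly convex. A BFGS approximation of the Hessian can be used for (1.1) in several ways:

- to minimize $f$ on one face of $K$ at a time,
- to define a quadratic program on $K$ at each iteration,
- to compute a direction in the free variables, and then search along its projection on $K$.

The last approach comes from D.P. Bertsekas [1]. J.F. Bonnans [2, §V] combined it with the BFGS formula and with Wolfe conditions on the projected path.

Without constraints, M.J.D. Powell [12] proved that BFGS with Wolfe steps minimizes every convex $C^2$ function with bounded level sets, whatever the initial matrix. Bonnans found no easy extension of this result, and his Theorem 5.1 assumes that the condition numbers of the matrices stay bounded. Later analyses of projected variable metric methods [7], [8], [11], [15] also place hypotheses on the matrices or on the directions.

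We ask whether such a hypothesis hides a real failure. Can bounds destroy the convergence of BFGS on a strongly convex function, even if none of them is active at the solution? We show that they can, and we know of no earlier example of this. The BFGS formula corrects the matrix along the step taken. After projection this step is no longer parallel to the direction computed, and the correction can make the next direction worse.

The known failures of unconstrained BFGS on smooth functions, such as those of Y.-H. Dai [4], [5], W.F. Mascarenhas [10] and R. Diao [6], are nonconvex. The strongly convex example of B. Liu et al. [9] concerns the DFP formula. From [4], [5], [10] we borrow the plan of prescribing a symmetric sequence of points and gradients, and constructing the function afterwards.

The results are stated in §II. In §III we describe the limit cycle. In §IV we construct iterates, gradients and matrices which approach it, and in §V a function having these gradients. The case of the identity as initial matrix is treated in §VI.

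## II - THE ALGORITHM AND THE RESULTS

Subscripts denote iterations, and $[v]_i$ is the $i$th component of $v$. Put $g_k=\nabla f(x_k)$. A variable is *binding* at $x_k$ if it is at its lower bound with $[g_k]_i>0$, or at its upper bound with $[g_k]_i<0$. The other variables are *free*. Given a symmetric positive definite matrix $B_k$, define $d_k$ by

$$(2.1)\qquad [d_k]_i=0\ \ (i\text{ binding}),\qquad [B_kd_k+g_k]_i=0\ \ (i\text{ free}).$$

Let $x_k(t)$ be the projection of $x_k+td_k$ on $K$. This is the path of [2, (5.3)], since the components given there to binding variables are removed by the projection. Put $h_k(t)=f(x_k(t))$, and let $h_k'$ be its right derivative. For $0<C_1<C_2<1$, the Wolfe conditions of [2] are

$$(2.2)\qquad h_k(t)\le h_k(0)+C_1t\,h_k'(0),$$

$$(2.3)\qquad h_k'(t)\ge C_2\,h_k'(0).$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the BFGS formula is

$$(2.4)\qquad B_{k+1}=B_k+\frac{y_ky_k^T}{y_k\cdot s_k}-\frac{B_ks_ks_k^TB_k}{s_k\cdot B_ks_k}.$$

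Powell's damping [13], used in [2], leaves this formula unchanged when

$$(2.5)\qquad y_k\cdot s_k>0.2\ s_k\cdot B_ks_k .$$

**Alg**

1° Choose $x_0\in K$, $B_0$ symmetric positive definite, and $\beta\in(0,1)$. Set $k=0$.

2° Stop if $x_k$ is stationary. Otherwise let $t_k$ be the first of $1,\beta,\beta^2,\dots$ which satisfies (2.2). Set $x_{k+1}=x_k(t_k)$, apply (2.4), increase $k$ and repeat 2°. □

**Definition 2.1.** A run of Alg is *regular* if, for all $k$, $t_k$ satisfies (2.3) and (2.5) holds. □

A regular run is therefore a run of both the Armijo and the Wolfe versions of the method, with or without damping.

**Theorem 2.1.** Let $\beta\in(0,1)$ and $K=[-323,323]^5$. There exist a strongly convex $f\in C^\infty(\mathbb R^5)$ with minimizer $0$, a point $x_0\in K$ and a positive definite $B_0$ with the following property. For all $0<C_1<C_2<1$, the run of Alg is regular and has exactly ten limit points, none of which is stationary. In particular $\lim f(x_k)>\min_K f$. □

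**Theorem 2.2.** Let $\beta\in(0,1)$ and $0<C_1<C_2<1$. There exist a box in $\mathbb R^{11}$, a strongly convex $C^\infty$ function and a starting point such that the run of Alg with $B_0=I$ is regular and has exactly ten limit points, none of which is stationary. □

## III - A DEGENERATE CYCLE

Let $e_1,\dots,e_5$ be the canonical basis of $\mathbb R^5$, and put

$$Sv=([v]_2,[v]_3,[v]_4,[v]_5,-[v]_1).$$

The map $S$ is orthogonal, satisfies $S^5=-I$, and commutes with the projection on $K=[-323,323]^5$. Define

$$\begin{aligned}
\bar x&=(-323,-323,323,-258,-323),\\
\bar g&=(691,-731,9,-775,-15),\\
\bar d&=(0,414,-149,-402,505),\\
s=S\bar x-\bar x&=(0,646,-581,-65,646),\\
y=S\bar g-\bar g&=(-1422,740,-784,760,-676),\\
p=s-4S\bar d&=(-1656,1242,1027,-2085,646).
\end{aligned}$$

At $\bar x$, with gradient $\bar g$, only the first variable is binding, and $\bar d$ is a feasible direction. Components 2, 4, 5 of $\bar x+\frac{581}{149}\bar d$ lie strictly outside their bounds, and the projection of this point is $S\bar x$.

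Put $D=-\bar g\cdot s=436770$ and $\sigma=y\cdot s=447448$. Direct computation gives

$$(3.1)\qquad \bar g\cdot\bar d=\bar g\cdot S\bar d=0,\qquad y\cdot\bar d=-\sigma/2,\qquad y\cdot p=\sigma,\qquad y\cdot S^2\bar d=-201658,$$

$$(3.2)\qquad S^{-1}(2\bar d+s)=p-3\bar d .$$

For $j=0,\dots,4$ the numbers $\bar g\cdot S^j\bar x$ are

$$220622,\quad -216148,\quad 153714,\quad -184738,\quad -209944 .$$

As $S^5=-I$, we obtain the inequalities which will permit a convex interpolation:

$$(3.3)\qquad \bar g\cdot(S^j\bar x-\bar x)<0,\qquad j=1,\dots,9 .$$

Let $W=\mathrm{span}(\bar d,p)$ and $V=\mathrm{span}(e_2,e_4,e_5)$, so that $\mathbb R^5=W\oplus V$. Put

$$\ell=-\frac{e_1+e_5}{1010},\qquad T=S^{-1}\Big(I-\frac{sy^T}{\sigma}\Big),\qquad \hat T=S^{-1}(I-s\ell^T).$$

The matrix $T$ governs the inverse BFGS matrices along the cycle. The matrix $\hat T$ is an auxiliary one.

**Lemma 3.1.**

(i) $T$ and $\hat T$ leave $W$ invariant and coincide on it. Their eigenvalues on $W$ are nonreal, of modulus $\sqrt2$.

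(ii) The other eigenvalues of $T$ have modulus less than $1$. Those of $\hat T$ have modulus less than $\sqrt2$.

(iii) With $r=D/1656$, we have $\bar g\cdot w=r[w]_1$ for $w\in W$. The vectors $\bar d,p,s,e_4$ are independent. □

**Proof**

We have $\ell\cdot\bar d=-1/2$ and $\ell\cdot p=1$. By (3.1) and (3.2), both matrices map $\bar d$ to $(p-3\bar d)/2$ and $p$ to $-4\bar d$. The eigenvalues on $W$ are thus the roots of $2\lambda^2+3\lambda+4$, which proves (i).

For any $z$, the characteristic polynomial of $S^{-1}(I-sz^T)$ is

$$\lambda^5+1+\sum_{j=1}^5(z\cdot S^{-j}s)\lambda^{5-j}.$$

For $j=1,\dots,5$, the numbers $y\cdot S^{-j}s$ are $14528,\ 313246,\ -708314,\ 806632,\ -\sigma$, and the numbers $1010\,\ell\cdot S^{-j}s$ are $711,\ 516,\ -1227,\ 646,\ 646$. Hence

$$\sigma\det(\lambda I-T)=\lambda(2\lambda^2+3\lambda+4)(223724\lambda^2-328322\lambda+201658),$$

$$1010\det(\lambda I-\hat T)=(2\lambda^2+3\lambda+4)(505\lambda^3-402\lambda^2-149\lambda+414).$$

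The last factor of the first line has nonreal roots, with product less than 1. The cubic changes sign on $(-1,-0.8)$, so it has a root there. Its other two roots have sum in $(0,1.8)$ and product in $(0.819,1.03)$. They are therefore nonreal, with squared modulus less than $1.03$. This proves (ii).

Finally $\bar g\cdot\bar d=0$ and $\bar g\cdot p=-D$, and the minor of $(\bar d,S\bar d,s)$ in rows 1, 2, 5 is nonzero. This proves (iii). □

The plane $W$ is expanded by $T$, so the BFGS matrices will become singular on it. The vectors of $W$ which leave the binding variable fixed are the multiples of $\bar d$, and they are orthogonal to the gradient.

## IV - THE ITERATES AND THE MATRICES

In this section the numbering starts near a large integer $N$. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend on $\beta$ only. A term $o(1)$ tends to zero as $N\to\infty$, uniformly in $k$ and in the parameter $\varepsilon$ introduced below.

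For fixed $N$, call a sequence *expandable* if it has an asymptotic expansion, to every order, in nonnegative integer powers of $1/k$. A smooth function of expandable sequences is expandable.

We prescribe

$$(4.1)\qquad x_k=S^k\Big(\bar x-\frac{e_4}{k}\Big),\qquad s_k=S^k\hat s_k,\qquad \hat s_k=s+\frac{e_4}{k}-\frac{e_3}{k+1}.$$

**Proposition 4.1.** For $N$ large there exist vectors $g_k$, positive definite matrices $B_k$ and powers $t_k\le1$ of $\beta$, for $k\ge N$, with the following properties. Here $d_k$ is defined by (2.1), with $g_k$ in the role of the gradient.

(i) Relations (2.4) and (2.5) hold, and $x_{k+1}=x_k(t_k)$.

(ii) $S^{-k}g_k$ is expandable, with limit $\alpha\bar g$ for some $\alpha>0$. Its fourth component is $-\alpha(775+1/k)+O(0.9^k)$.

(iii) $t_kS^{-k}d_k=\frac{581}{149}\bar d+o(1)$, the first component being zero, and $t_k|g_k\cdot d_k|=O(0.9^k)$. □

The proof needs three lemmas. The first constructs planes which play the role of $W$. Put $\hat T_k=S^{-1}(I-\hat s_k\ell^T)$, and define $5\times2$ matrices by

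$$\hat U_{N-1}=2^{N/2}(\bar d\ \ p),\qquad \hat U_{k+1}=\hat T_k\hat U_k,\qquad U_k=S^k\hat U_k .$$

Let $W_k$ be the range of $U_k$. Note that

$$(4.2)\qquad U_{k+1}=U_k-s_k\ell^T\hat U_k .$$

**Lemma 4.1.** We have $\hat U_k=\big((\bar d\ \ p)+X_k\big)R_k$, where the columns of $X_k$ are in $V$. The sequence $X_k$ is $o(1)$ and expandable, with limit $0$. The $2\times2$ matrix $R_k$ has its singular values in $[1.4^k,1.42^k]$, and $\det R_{k+1}/\det R_k=2+o(1)$. □

**Proof**

Write $\hat T_k$ in blocks relative to $W\oplus V$. The recurrence becomes $X_{k+1}=\Phi(1/k,X_k)$, where $\Phi$ is smooth near $(0,0)$ and $\Phi(0,0)=0$. The derivative $\Phi_X(0,0)$ is $X\mapsto\hat T_{VV}X\hat T_{WW}^{-1}$. Its spectral radius is less than 1 by Lemma 3.1. In a suitable norm $\Phi(\theta,\cdot)$ is therefore a contraction near $0$, uniformly for small $\theta$. It follows that $X_k=O(1/N)$ and $X_k\to0$.

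Since $I-\Phi_X(0,0)$ is invertible, we can determine one after another the coefficients of a polynomial $X^{(m)}$ such that $X^{(m)}(0)=0$ and

$$X^{(m)}\big(\theta/(1+\theta)\big)-\Phi\big(\theta,X^{(m)}(\theta)\big)$$

vanishes to order $m+1$ at $0$. By contraction, $k^{m+1}\big(X_k-X^{(m)}(1/k)\big)$ is bounded. So $X_k$ is expandable.

Finally $R_{k+1}=(\hat T_{WW}+o(1))R_k$, where $\hat T_{WW}$ is similar to $\sqrt2$ times a rotation. As $1.4<\sqrt2<1.42$, the statements on $R_k$ follow for $N$ large. □

Let $w_k\in W_k$ be $S^k$ times the first column of $(\bar d\ \ p)+X_k$. Then $S^{-k}w_k=\bar d+o(1)$, and its components 1 and 3 are exactly $0$ and $-149$.

Next we construct gradients whose slopes along $w_k$ can be chosen freely. Let

$$\mathcal E=\prod_{k\ge N}[0.8^k,0.9^k].$$

**Lemma 4.2.** For each $\varepsilon\in\mathcal E$ there are vectors $g_k$ which satisfy (ii) of Proposition 4.1 and

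$$(4.3)\qquad S^{-k}g_k=\bar g+o(1),\qquad g_k\cdot w_k=-\varepsilon_k,\qquad g_{k+1}-g_k\perp W_{k+1}.$$

Each $g_k$ is a continuous function of $\varepsilon_N,\dots,\varepsilon_{k+1}$. □

**Proof**

For $k\ge N-1$, let $\hat q_k$ be the vector nearest to $\bar g$ such that

$$\hat q_k\cdot w=r[w]_1\ \ (w\in S^{-k}W_k),\qquad \hat q_k\cdot\hat s_k=-D,\qquad [\hat q_k]_4=-775-1/k .$$

By Lemma 3.1(iii), $\hat q_k$ is a smooth function of $(1/k,X_k)$, with value $\bar g$ at $(0,0)$. Put $q_k=S^k\hat q_k$, so that $q_k\cdot w_k=0$.

Since $[\hat s_k]_5=646$, every vector $w$ satisfies

$$[\hat T_kw]_1=-[w]_5+646\,\ell\cdot w=[w]_1+1656\,\ell\cdot w .$$

For $w\in S^{-k}W_k$ we deduce

$$\hat q_k\cdot S\hat T_kw=r[w]_1+D\,\ell\cdot w=r[\hat T_kw]_1=\hat q_{k+1}\cdot\hat T_kw .$$

This means that $q_{k+1}-q_k\perp W_{k+1}$.

Let $n_k$ be the multiple of $q_{k+1}-q_k$ such that $n_k\cdot w_k=-1$. By (3.1), $S^{-k}n_k=2y/\sigma+o(1)$. Also by (3.1), $\bar g$ and $S^{-2}y$ define independent linear forms on $W$. Hence there are numbers $\lambda_k,\mu_k=O(1)$ such that

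$$n_{k+1}-\lambda_kq_{k+1}-\mu_kn_{k-1}\perp W_{k+1}.$$

Set $\alpha_N=1$, $\alpha_{k+1}=\alpha_k-\lambda_k\varepsilon_{k+1}$, and

$$g_k=\alpha_kq_k+\varepsilon_kn_k+\mu_k\varepsilon_{k+1}n_{k-1}.$$

As linear forms on $W_{k+1}$, both $g_k$ and $g_{k+1}$ equal $\alpha_kq_{k+1}+\mu_k\varepsilon_{k+1}n_{k-1}$. Since $n_{k-1}\perp W_k$, we also have $g_k\cdot w_k=-\varepsilon_k$. Finally $\alpha_k$ converges to some $\alpha=1+o(1)$, and $g_k=\alpha q_k+O(0.9^k)$. This gives the remaining statements. □

We now study the matrices in the basis

$$J_k=\big(U_k\ \ S^ke_2\ \ S^ke_4\ \ S^ke_5\big).$$

**Lemma 4.3.** There is a positive definite $B_N$, independent of $\varepsilon$, such that the matrices generated by (2.4) satisfy (2.5) and

$$(4.4)\qquad v\cdot B_kv\asymp|J_k^{-1}v|^2,\qquad v\in\mathbb R^5.\quad\square$$

**Proof**

We have $\sigma_k:=y_k\cdot s_k=\sigma+o(1)>0$. For $H_k=B_k^{-1}$, formula (2.4) reads

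$$H_{k+1}=\Pi_kH_k\Pi_k^T+s_ks_k^T/\sigma_k,\qquad \Pi_k=I-s_ky_k^T/\sigma_k .$$

By (4.2) and (4.3), $\Pi_kU_k=\Pi_kU_{k+1}=U_{k+1}$. Let $A=T_{VV}$, and let $b$ be the component in $V$ of $S^{-1}s/\sqrt\sigma$. Lemma 4.1 gives

$$J_{k+1}^{-1}\Pi_kJ_k=\begin{pmatrix}I&O(1.4^{-k})\\0&A_k\end{pmatrix},\qquad \frac{J_{k+1}^{-1}s_k}{\sqrt{\sigma_k}}=\begin{pmatrix}O(1.4^{-k})\\b_k\end{pmatrix},$$

with $A_k=A+o(1)$ and $b_k=b+o(1)$.

The spectral radius of $A$ is less than 1, so the equation $Z=AZA^T+bb^T$ has a positive semidefinite solution. We claim that $Z$ is definite. Its kernel is invariant under $A^T$ and orthogonal to $b$. A nonzero kernel would therefore give a complex left eigenvector of $T$ which annihilates $W$ and $S^{-1}s$, with eigenvalue of modulus less than 1. This would also be a left eigenvector of the orthogonal matrix $S^{-1}$, with the same eigenvalue, which is impossible.

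Write

$$J_k^{-1}H_kJ_k^{-T}=\begin{pmatrix}Y_k&E_k\\E_k^T&Z_k\end{pmatrix},$$

and choose $Y_N=I$, $E_N=0$, $Z_N=Z$. The matrices $A_k$ are uniform contractions in a fixed Euclidean norm. From $Z_{k+1}=A_kZ_kA_k^T+b_kb_k^T$ we get $Z_k=Z+o(1)$. Then $E_{k+1}=E_kA_k^T+O(1.4^{-k})$ gives $E_k=o(1)$, and $Y_{k+1}=Y_k+O(1.4^{-k})$ gives $Y_k=I+o(1)$. This proves (4.4).

By the determinant identity for (2.4),

$$\frac{y_k\cdot s_k}{s_k\cdot B_ks_k}=\frac{\det B_{k+1}}{\det B_k}=\Big(\frac{\det R_k}{\det R_{k+1}}\Big)^2(1+o(1))=\frac14+o(1).$$

This proves (2.5). □

**Proof of Proposition 4.1**

Fix $\varepsilon\in\mathcal E$. By (4.3), after applying $S^{-k}$, only the first variable is binding at $x_k$. Hence

$$d_k=a_kw_k+S^kv_k,\qquad a_k\in\mathbb R,\quad v_k\in V .$$

Put $\Delta_k=(d_k\cdot B_kd_k)^{1/2}$ and $\eta_k=|J_k^{-1}w_k|$. By Lemma 4.1, $1.42^{-k}\le\eta_k\le1.4^{-k}$. By (4.4),

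$$(4.5)\qquad \Delta_k^2\asymp a_k^2\eta_k^2+|v_k|^2 .$$

The binding component of $w_k$ is zero, so (2.1) gives $\varepsilon_k=w_k\cdot B_kd_k\le C\eta_k\Delta_k$. Thus

$$\Delta_k\ge c\,\varepsilon_k/\eta_k\ge c\,1.12^k .$$

On the other hand $\Delta_k^2=-g_k\cdot d_k=a_k\varepsilon_k+O(\Delta_k)$. Therefore $a_k\varepsilon_k=\Delta_k^2(1+o(1))$. Combining this with (4.5) and the lower bound on $\Delta_k$, we obtain

$$(4.6)\qquad a_k\asymp\varepsilon_k/\eta_k^2,\qquad |v_k|/a_k\le C\varepsilon_k/\Delta_k=o(1).$$

It remains to choose $\varepsilon$. Let $t_k$ be the largest power of $\beta$ not exceeding $1.7^{-k}$, and put

$$a_k^*=\frac{581+1/(k+1)}{149\,t_k},\qquad \Psi(\varepsilon)_k=\frac{\varepsilon_k\,a_k^*}{a_k(\varepsilon)} .$$

By (4.6), $\Psi(\varepsilon)_k\asymp1.7^k\eta_k^2$, which lies between $0.84^k$ and $0.87^k$. For $N$ large, $\Psi$ therefore maps $\mathcal E$ into itself. Each component of $\Psi$ is a continuous function of finitely many $\varepsilon_j$, and $\mathcal E$ is convex and compact in the product topology. The Schauder–Tychonoff theorem gives a fixed point, at which $a_k=a_k^*$ for all $k$.

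For this $\varepsilon$, (iii) follows from (4.6) and from $t_k\Delta_k^2\asymp t_ka_k\varepsilon_k\asymp\varepsilon_k$. The third component of $S^{-k}(x_k+t_kd_k)$ is exactly $-258-1/(k+1)$. Its first component is $-323$, and its components 2, 4, 5 are projected on $323,-323,323$. So $x_k(t_k)=x_{k+1}$. The other statements were proved in Lemmas 4.2 and 4.3. □

## V - CONSTRUCTION OF THE FUNCTION

We use the classical regularized maximum

$$\mathrm{Max}_\nu(\tau_1,\dots,\tau_m)=\mathbb E\max_j(\tau_j+\xi_j),$$

where the $\xi_j$ are independent, with a common smooth even density supported in $[-\nu,\nu]$. This function is smooth, symmetric, and at least $\max_j\tau_j$. It equals $\tau_j$ when $\tau_j$ exceeds the other arguments by $2\nu$. Applied to strongly convex functions it gives a strongly convex function, being an average of maxima.

Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to 1 near $0$.

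**Proof of Theorem 2.1**

Fix $N$ and the sequences of Proposition 4.1.

*a) A local model.* By Borel's lemma there is a smooth $G_0:\mathbb R\to\mathbb R^5$ whose Taylor series at $0$ is the expansion of $S^{-k}g_k$. The differences $\delta_k=S^{-k}g_k-G_0(1/k)$ decrease faster than any power of $1/k$. Put

$$G(\theta)=G_0(\theta)+\sum_{k\ge N}\delta_k\,\chi\big(4k^2(\theta-1/k)\big).$$

The terms of the sum have disjoint supports, so the sum is smooth, and flat at $0$. Hence

$$G(1/k)=S^{-k}g_k,\qquad G(0)=\alpha\bar g,\qquad [G'(0)]_4=-\alpha .$$

For $z\perp e_4$ define

$$\varphi(\bar x-\theta e_4+z)=-\int_0^\theta[G(\tau)]_4\,d\tau+G(\theta)\cdot z+\Lambda|z|^2 .$$

Then $\varphi(\bar x)=0$ and $\nabla\varphi(\bar x-\theta e_4)=G(\theta)$. The second derivative along $e_4$ at $\bar x$ is $\alpha>0$, so $\nabla^2\varphi(\bar x)$ is positive definite for $\Lambda$ large.

*b) The global function.* For small $\mu>0$, the function

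$$\psi(x)=\varphi(x)-\alpha\bar g\cdot(x-\bar x)-\mu|x-\bar x|^2$$

has as its second-order Taylor polynomial at $\bar x$ a positive definite quadratic form $Q$ in $x-\bar x$. Let $\kappa$ be smooth and convex on $[0,\infty)$, with $\kappa(\tau)=\tau^2$ on $[0,\delta]$ and $\kappa'\le3\delta$. Put

$$\tilde\psi=\kappa(\sqrt Q)+\chi(|x-\bar x|/\rho)\,(\psi-Q).$$

The first term is smooth and convex. For $\rho$ small, the second is supported where the first equals $Q$, and its Hessian tends uniformly to zero with $\rho$. So $\tilde\psi$ is convex for $\rho$ small. Consequently

$$f_0(x)=\alpha\bar g\cdot(x-\bar x)+\mu|x-\bar x|^2+\tilde\psi(x)$$

is smooth, strongly convex, and equal to $\varphi$ near $\bar x$. If $\mu$ and $\delta$ are small, (3.3) gives $f_0(S^j\bar x)<0=f_0(\bar x)$ for $j=1,\dots,9$.

For $\nu$ small define

$$f(x)=\mathrm{Max}_\nu\big(f_0(x),f_0(Sx),\dots,f_0(S^9x)\big).$$

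This function is smooth, strongly convex, invariant under $S$, and equal to $\varphi$ near $\bar x$. It is even, so its only stationary point on $K$ is its minimizer $0$. For large $k$ we have $\nabla f(x_k)=g_k$, and

$$(5.1)\qquad k^2\big(f(x_k)-f(x_{k+1})\big)\to775\,\alpha .$$

*c) The line search.* By Proposition 4.1(iii), $d_k$ is a feasible direction. Hence $h_k'(0)=g_k\cdot d_k<0$ and $t_k|h_k'(0)|=O(0.9^k)$. By (5.1), for large $k$, $t_k$ satisfies (2.2) even with $C_1=1$.

For $t\ge t_k$ only one variable can still move:

$$x_k(t)=x_{k+1}-\tau_k(t)\,S^ke_3,\qquad \tau_k(t)=\min\Big\{\Big(581+\frac1{k+1}\Big)\Big(\frac t{t_k}-1\Big),\ 65-\frac1{k+1}\Big\}.$$

Moreover $g_{k+1}\cdot S^ke_3=[S^{-k-1}g_{k+1}]_4\to-775\,\alpha$. So $h_k'(t_k)>0$ for large $k$, and (2.3) holds for every $C_2$.

For $t\ge t_k/\beta$ and $k$ large, convexity and (5.1) give

$$h_k(t)\ge f(x_{k+1})+700\,\alpha\min\{581(1/\beta-1),\,64\}>f(x_k).$$

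All powers of $\beta$ larger than $t_k$ are therefore rejected.

Discard finitely many terms and renumber. We obtain a regular run of Alg whose limit points are the ten points $S^j\bar x$. □

**Remark 5.1.** In [1] and [2] a variable may also be treated as binding when it is within some tolerance of the bound towards which the negative gradient points. At our iterates every free variable is at distance more than 581 from that bound. Theorem 2.1 therefore holds with any tolerances not exceeding 581, in a box of width 646. □

**Remark 5.2.** R.H. Byrd and J. Nocedal [3, Theorem 2.1] proved the following. If $y_k\cdot s_k\ge m|s_k|^2$ and $|y_k|^2\le My_k\cdot s_k$ for fixed $m,M>0$, then (2.4) gives $s_k\cdot B_ks_k\ge c|s_k|^2$ and $|B_ks_k|\le C|s_k|$ for a fixed fraction of the indices, with some $c,C>0$. This yields convergence when $s_k$ is parallel to $d_k$. In our example both inequalities hold at every iteration, by (4.4), and yet the angle between $d_k$ and $-g_k$ tends to $\pi/2$. □

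## VI - STARTING FROM THE IDENTITY MATRIX

The projected method is not invariant under general linear changes of variables, so the initial matrix cannot simply be normalized. We add six variables and six preliminary iterations, which build the required matrix.

**Proof of Theorem 2.2**

Let $f$, $x^\sharp$, $B^\sharp$ be the function, point and matrix of Theorem 2.1. Multiplying $f$ and $B^\sharp$ by the same positive constant does not change the iterates, so we may suppose that $B^\sharp-I$ is positive definite. Put $u_6=-\rho B^\sharp x^\sharp$, with $\rho>0$ so small that

$$M^\sharp=B^\sharp-I-u_6u_6^T$$

is positive definite. Let $M$ range over a closed ball of positive definite matrices centred at $M^\sharp$, and let $u_1,\dots,u_5$ be the columns of $M^{1/2}$.

Put $\gamma_6=\beta^{-m}$ and $\gamma_j=\gamma_{j+1}^4$ for $j=5,\dots,1$. In this proof $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$, uniformly in $M$.

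*a) The matrices.* Write the variables as $(v,z)\in\mathbb R^5\times\mathbb R^6$, with $z=(z_1,\dots,z_6)$. Prescribe the gradients

$$\Gamma_j=\big(\sqrt{\gamma_j}\,u_j\,;\ 1,\dots,1,\gamma_j,-1,\dots,-1\big)\quad(j\le6),\qquad \Gamma_7=\big(\nabla f(x^\sharp)\,;\ 1,\dots,1\big),$$

where $\gamma_j$ is the component along $z_j$. Start from $B_1=I$. At stage $j\le6$, compute $d_j$ from (2.1) with gradient $\Gamma_j$ and free variables $v,z_j$. Then apply (2.4) with $s_j=d_j/\gamma_j$ and $y_j=\Gamma_{j+1}-\Gamma_j$.

We claim that $B_j$ has the following form:

- its $(v,v)$ block is $L_j=I+\sum_{i<j}u_iu_i^T+o(1)$;
- for $j\le6$, its $(z_j,z_j)$ entry is $1+o(1)$, and its $(v,z_j)$ entries are $O(1/\gamma_j)$;
- its rows $z_i$, $i>j$, are those of the identity.

Suppose that this holds at stage $j$. Solving (2.1), we find that the $v$ part of $s_j$ is $-\gamma_j^{-1/2}(L_j^{-1}u_j+o(1))$, and that its $z_j$ component is $-\omega_j$, with $\omega_j=1+o(1)$. Hence

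$$(6.1)\qquad s_j\cdot B_js_j=1+o(1),\qquad y_j\cdot s_j=\gamma_j(1+o(1)).$$

The vector $B_js_j$ has $v$ part $o(1)$, and no component along $z_i$ for $i>j$. The vector $y_j/\sqrt{y_j\cdot s_j}$ has $v$ part $-u_j+o(1)$. For $j\le5$ it has component $O(1/\gamma_{j+1})$ along $z_{j+1}$, and none along $z_i$ for $i>j+1$. Formula (2.4) now gives the claim for $j+1$. By (6.1), (2.5) holds for large $m$.

It follows that $L_7=B^\sharp+(M-M^\sharp)+e(M)$, where $e$ is continuous and $o(1)$. Brouwer's theorem, applied to $M\mapsto M^\sharp-e(M)$, gives $M=M^\sharp+o(1)$ such that $L_7=B^\sharp$ exactly. Fix this $M$.

*b) The points.* Take the box $K\times\prod_j[0,\omega_j]$, and put $P_7=(x^\sharp,0)$ and $P_j=P_{j+1}-s_j$. The vector $-(B^\sharp-u_6u_6^T)^{-1}u_6$ equals $\rho'x^\sharp$ for some $\rho'>0$. So, for $j\le6$, the $v$ part of $P_j$ is

$$x^\sharp-\gamma_6^{-1/2}\big(\rho'x^\sharp+o(1)\big),$$

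which is interior to $K$. At $P_j$ we have $z_i=0$ for $i<j$, and $z_i=\omega_i$ for $i\ge j$. With gradient $\Gamma_j$, the free variables are thus $v$ and $z_j$, as assumed in a).

*c) The function.* Choose $\vartheta$ with $C_1<\vartheta<\min(1,C_1/\beta)$, and define

$$F_j(P)=\vartheta\gamma_j+\Gamma_j\cdot(P-P_j)+|P-P_j|^2\quad(j\le6),$$

$$F_7(v,z)=f(v)+\sum_iz_i+|z|^2,\qquad F=\mathrm{Max}_1(F_1,\dots,F_7).$$

The function $F$ is smooth and strongly convex. On the box, $F_j=\gamma_j(\vartheta-1+z_j+o(1))$ for $j\le6$, and $F_7=O(1)$. For large $m$ we therefore have $F=F_j$ near $P_j$, and $F=F_7$ near $K\times\{0\}$. In particular $\nabla F(P_j)=\Gamma_j$.

*d) The line search.* At stage $j$ we have $h_j'(0)=-\gamma_j^2(1+o(1))$. Since $F\ge F_7$, no point of the box gives a decrease larger than $\vartheta\gamma_j+O(1)$. As $\vartheta<C_1/\beta$, every $t\ge1/(\beta\gamma_j)$ is rejected.

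The step $1/\gamma_j$ is a power of $\beta$ and gives the decrease $\vartheta\gamma_j(1+o(1))$. As $\vartheta>C_1$, it is accepted. Beyond this step only $v$ can move, so $h_j'(1/\gamma_j)=O(\gamma_j)$ and (2.3) holds.

After six iterations the method is at $(x^\s\!\!\!\phantom{}harp,0)=P_7$, and the $(v,v)$ block of its matrix is $B^\sharp$. On $K\times\{0\}$ all the $z_i$ are binding. From then on (2.1)–(2.5), restricted to $v$, are exactly the relations for $f$. The run continues as in Theorem 2.1. □

## VII - CONCLUSION

On a box, strong convexity, smoothness and the weak Wolfe conditions do not ensure the convergence of the projected BFGS method. This remains so with Powell's damping and a standard backtracking search. For two-sided bounds, the hypothesis on the condition numbers in [2, Theorem 5.1] therefore cannot simply be dropped.

Our cycle uses both the lower and the upper bounds, so it does not settle the case of the orthant $x\ge0$, for which the theorems of [2] are stated. Its steps satisfy (2.3), but not the strong Wolfe condition, and we leave open the behaviour with strong Wolfe or exact searches. We do not claim that the failure persists under perturbation of the data.
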